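# Beyond Exact Weights: TD Stability Determines the Minimax Rate of Off-policy Function Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Realizability and data coverage do not suffice to learn a value function off-policy, but they do once the right importance weight is available. We determine what happens between these two cases. Call a weight function *$p$-stable* if the reweighted temporal-difference (TD) operator satisfies the $L^p$ analogue of the classical TD stability condition. Fix the dynamics, the data distribution, the error-measuring distribution and the learner's side information, and let observations carry exogenous noise. For deterministic target policies and under a nondegeneracy condition, the minimax error with a realizable class is $n^{-1/p^*+o(1)}$. Here $p^*$ is the infimum of the $p\ge2$ for which the side information yields a $p$-stable weight. One tuning-free estimator attains this rate, and estimating only the return is no easier. TD instability is therefore a statistical obstruction: for Baird's counterexample, $89<p^*<90$. We also find the exact exponent when the importance weight is known only up to a factor $K$. It equals $1/2$ if and only if $K\le(1+\sqrt{1-\gamma})/(1-\sqrt{1-\gamma})$, and it is positive for every finite $K$.

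## 1 Introduction

Off-policy evaluation (OPE) asks for the return or the value function of a target policy, given transitions drawn from another distribution. In supervised learning, a realizable class and a bounded density ratio are enough to handle such a shift. In reinforcement learning (RL) they are not [FKSX22].

Marginalized importance sampling (MIS) restores tractability with a second function class. The return can be estimated if this class contains the density ratio [UHJ20]. Huang and Jiang [HJ22] showed that the value function can be estimated under a user-specified distribution $\nu$, at rate $n^{-1/4}$, if the class contains a certain dual solution. Van der Laan and Kallus [vdLK26a] obtain function estimates by weighting fitted Q-evaluation with an occupancy ratio.

Each of these results gives a sufficient condition, which asks the learner to represent one particular function of the unknown dynamics. For general classes, an error in that function enters the bounds and does not decay with the sample size. Two questions remain:

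1. *Which side information is necessary and sufficient for off-policy function estimation under realizability, and what rate does it allow?*
2. *How accurate must an importance weight be?*

In this work we answer both, up to $n^{o(1)}$ factors. Let $d^D$ be the data distribution and $P^\pi$ the transition operator of the target policy. A weight $w\ge0$ is **$p$-stable** if

$$
\mathbb E_{d^D}\big[w\,u^{p-1}(u-\gamma P^\pi u)\big]\ge0\qquad\text{for all }u\ge0. \tag{1}
$$

For $p=2$, this is the positive semidefiniteness of the matrix that governs linear TD [TV97, SMW16].

**Theorem 1 (informal version of Theorem 5).** *Let $p^*$ be the infimum of the $p\ge2$ for which some function of the side information is a $p$-stable weight covering $\nu$. If observations may contain exogenous noise, the minimax error under realizability is $n^{-1/p^*+o(1)}$, both for the value function and for the return.*

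The statement holds separately for each choice of dynamics and data distribution, and the lower bound applies to all estimators. Reweighting is thus an optimal way to use side information, and stability is the only property of the weight that affects the exponent.

For the second question, we compute the worst-case exponent when the density ratio is known up to a factor $K$ (Theorem 7). Relative errors of order $\sqrt{1-\gamma}$ cost nothing in the exponent. Larger errors slow the rate by an explicit amount but never prevent consistency.

## 2 Related Works

**MIS and occupancy weighting** The closest guarantees are those of [UHJ20, HJ22, vdLK26a]. Exact occupancy weighting corresponds to $K=1$ in Section 6. The other target of [HJ22], the weight function itself, can be learned from its own realizability [vdLK26b], so we study value functions.

**Lower bounds** Foster et al. [FKSX22] rule out sample-efficient learning from realizability and concentrability. Jia et al. [JRSW24] relate finite-horizon OPE to the concentrability of an aggregated model. Their upper and lower bounds differ polynomially and depend on a given aggregation. We borrow two ideas from these works: hiding latent states behind a large random encoding, and analyzing the aggregated dynamics. The new ingredients are a convex alternative that produces an unstable direction when no stable weight exists, and a mixture over scales that turns this direction into a hard problem with the exact exponent.

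**Tournaments and LSTDQ** Building discriminators from pairs of candidates is due to Xie and Jiang [XJ21]. LSTD-Tournament [LZA+25] uses normalized differences of candidates, which are essentially our discriminators with $p=2$ and $w\equiv1$; see also [vdLSK26]. Analyses of LSTDQ require an invertible matrix that depends on the features [PKBK23, AHKJ26]. Condition (1) does not involve the value-function class.

**Stability of TD** Off-policy TD can diverge [Bai95]. It can be stabilized by changing the update distribution [Kol11, SMW16], and stability survives small perturbations of that distribution [JZX+21]. Condition (1) is accretivity in $L^p$, a classical notion in operator theory [LP61]. Weighted $L^p$ norms appear in approximate dynamic programming [Mun07], where a large $p$ restores contraction [YLL26]. Contraction is stronger than (1), and in general it gives the wrong exponent (Section 5.3).

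## 3 Preliminaries

We consider an MDP with finite state and action spaces $\mathcal S,\mathcal A$ of arbitrary size, transition kernel $P$, and discount $\gamma\in(0,1)$. Write $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$ and $H=1/(1-\gamma)$. The data are $n$ i.i.d. tuples $(x,r,s')$ with $x\sim d^D$, $s'\sim P(\cdot|x)$, and $r\sim R(\cdot|x,s')$ taking values in $[0,1]$. We assume $d^D>0$.

For a target policy $\pi$, let $q(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}q(s,a)$ and $(P^\pi q)(x)=\mathbb E[q(s',\pi)\mid x]$. The value function solves $q^\pi=\mathbb E[r\mid x]+\gamma P^\pi q^\pi$. For $\nu\in\Delta(\mathcal X)$, the return is $J_\nu=\mathbb E_\nu[q^\pi]$. The occupancy solves $d_\nu^\pi=(1-\gamma)\nu+\gamma(P^\pi)^\top d^\pi_\nu$, and the density ratio is $w^\pi_\nu=d^\pi_\nu/d^D$.

**Function Approximation** The learner has finite classes $\mathcal Q$ and $\mathcal W$ of functions on $\mathcal X$.

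**Assumption 1 (Realizability and boundedness).** $q^\pi\in\mathcal Q\subset[0,H]^{\mathcal X}$ and $\mathcal W\subset[0,C_{\mathcal W}]^{\mathcal X}$.

**Additional Notation** $\mathbb E_n$ is the sample average, $\|f\|_{p,\nu}=(\mathbb E_\nu|f|^p)^{1/p}$, and $p'=p/(p-1)$. We write $C_\nu(w)=\|\nu/(wd^D)\|_\infty$, with $0/0=0$ throughout.

## 4 Value-function Estimation with Stable Weights

For $w\ge0$ and $p\ge2$, let $\rho_p(w)$ be the smallest $\rho\ge1$ such that

$$
\mathbb E_{d^D}[w\,u^{p-1}P^\pi u]\le\rho\,\mathbb E_{d^D}[w\,u^p]\qquad\text{for all }u\ge0,
$$

with $\rho_p(w)=\infty$ if there is none. Then $w$ is $p$-stable exactly when $\gamma\rho_p(w)\le1$. Stability becomes easier as $p$ grows.

**Lemma 2.** *If $p_1\ge p\ge2$, then $\rho_{p_1}(w)\le\rho_p(w)^{p/p_1}$.*

### 4.1 Estimator

Let $\psi_p(t)=\operatorname{sign}(t)|t|^{p-1}$ and $\mathcal P=\{2n/i:i=1,\dots,n\}$. Our discriminators are

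$$
\mathcal G=\Big\{w\cdot\psi_p\big((q_1-q_2)/H\big):\ w\in\mathcal W,\ q_1,q_2\in\mathcal Q,\ p\in\mathcal P\Big\},
$$

and the estimator is

$$
\widehat q\in\arg\min_{q\in\mathcal Q}\max_{g\in\mathcal G}\widehat L(q,g),\qquad
\widehat L(q,g)=\frac{\mathbb E_n\big[g(x)\,(q(x)-r-\gamma q(s',\pi))\big]}{\sqrt{\mathbb E_n[g(x)^2]}}. \tag{2}
$$

It has no tuning parameter and does not use $\nu$.

**Intuition for identification** Let $u=|q-q^\pi|/H$ be the error of a candidate. Since $q^\pi\in\mathcal Q$, some discriminator has magnitude $wu^{p-1}$ and the sign of $q-q^\pi$. Its correlation with the Bellman error is at least $H$ times the left side of (1). A larger $p$ concentrates the test on the pairs with the largest errors, where the error is unlikely to grow at the next step. Under strict stability the signal is of order $\mathbb E[wu^p]$ and the noise is of order $\sqrt{\mathbb E[wu^p]/n}$. Errors above $n^{-1/p}$ are therefore detected.

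### 4.2 Finite-sample Guarantees

Let $\Lambda=\ln(4n|\mathcal Q|^2|\mathcal W|/\delta)$. The proofs for this section are in Appendix A.

**Theorem 3.** *Under Assumption 1, the following holds with probability at least $1-\delta$. For all $p\ge2$, $\kappa>0$ and $w\in\operatorname{conv}\mathcal W$ with $\gamma\rho_p(w)\le1-\kappa$, and for all $\nu$,*

$$
\|\widehat q-q^\pi\|_{2,\nu}\le\|\widehat q-q^\pi\|_{p,\nu}\le2H\left(\frac{12\,C_{\mathcal W}\,C_\nu(w)\,\Lambda}{\kappa^2n}\right)^{1/p}.
$$

The margin $\kappa$ can be removed at a logarithmic cost.

**Corollary 4.** *Let $n\ge3$. On the same event, for all $p\ge2$, all $p$-stable $w\in\operatorname{conv}\mathcal W$ and all $\nu$,*

$$
\|\widehat q-q^\pi\|_{2,\nu}\le2H\left(\frac{33\,C_{\mathcal W}\,C_\nu(w)\,H^2\Lambda\ln^2n}{n}\right)^{1/p}.
$$

## 5 Necessity of Stable Weights

### 5.1 Observation Model

A fixed finite MDP can always be learned at rate $n^{-1/2}$ by tabular methods. To study guarantees that do not depend on the number of states, we keep the dynamics fixed and add irrelevant variables to the observations, as in [EMKAL22].

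An *instance* is a tuple $\mathcal I=(\mathcal S,\mathcal A,P,\gamma,\pi,d^D,\nu,\varphi)$. The *label* $\varphi(s)$ is everything the learner is told about a state, apart from $\mathcal Q$. It may include features, the behavior policy, the probabilities $\nu(s,\cdot)$, or the values of every function in a weight class. A *block* is a nonempty set of the form $\{s:\varphi(s)=\ell\}\times\{a\}$.

**Definition 1 (Noisy versions).** A noisy version of $\mathcal I$ has states $(s,z)\in\mathcal S\times\mathcal Z$ with $\mathcal Z$ finite. The component $s$ evolves by $P$, and $z$ evolves independently by a doubly stochastic matrix $P_{\mathcal Z}$. The policy and the label depend only on $s$. Under both $d^D$ and $\nu$, the noise $z$ is uniform and independent of $(s,a)$. Rewards in $[0,1]$ are arbitrary. States are observed through a bijection from $\mathcal S\times\mathcal Z$ to a set $\mathcal O$, called the encoding.

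Noise leaves $w^\pi_\nu$ unchanged, as well as the ratio to $d^D$ of every $t$-step distribution of $\pi$ started from $\nu$ or $d^D$.

The learner receives $\mathcal I$, $P_{\mathcal Z}$, $\mathcal O$ and the label of each observation. It also receives a class $\mathcal Q$ satisfying Assumption 1 with $|\mathcal Q|\le N$, together with $n$ transitions and $n$ draws from $\nu$. It is not told the encoding or the reward distribution. Define

$$
\mathfrak R^{\rm fn}_{n,N}=\inf_{\widehat q}\sup\mathbb E\|\widehat q-q^\pi\|_{2,\nu},\qquad
\mathfrak R^{\rm ret}_{n,N}=\inf_{\widehat J}\sup\mathbb E|\widehat J-J_\nu|.
$$

The infima are over all estimators. The suprema are over noisy versions of $\mathcal I$ and classes $\mathcal Q$.

**Assumption 2 (Nondegeneracy).** (a) $\pi$ is deterministic and $\pi(s)$ is determined by $\varphi(s)$. (b) Each block $B$ has a label $\ell_B$ such that $P(\varphi(s')=\ell_B\mid x)>0$ for all $x\in B$.

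Part (b) holds if $\varphi$ is constant, and it holds for every $\varphi$ if $P>0$. A stochastic policy falls under (a) when the chain $P^\pi$ on $\mathcal X$ is presented as an MDP with one action.

### 5.2 The Minimax Rate

Call $w\ge0$ *admissible* if it is constant on each block and positive on the support of $\nu$. Define the **stability index**

$$
p^*=\inf\{p\ge2:\ \text{some admissible }w\text{ is }p\text{-stable}\}.
$$

It depends only on $\mathcal I$. It is finite by Lemma 2, because $d^D>0$ gives $\rho_2(1)<\infty$.

**Theorem 5.** *Let $N\ge2$ and $n\ge\max\{3,\log_2N\}$. The constants $c,C>0$ below depend only on $\mathcal I$ and $p$.*

*(a) For every $p>p^*$, both risks are at most $C(\ln(nN)/n)^{1/p}$. This is attained by (2), with $\mathcal W$ the set of block indicators.*

*(b) Under Assumption 2, for $p=2$ and for every $p\in(2,p^*)$,*

$$
\mathfrak R^{\rm fn}_{n,N}\ge c\Big(\frac{\ln N}{n}\Big)^{1/p},\qquad \mathfrak R^{\rm ret}_{n,N}\ge c\,n^{-1/p}.
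$$

*In particular, under Assumption 2 and for fixed $N\ge2$, both risks equal $n^{-1/p^*+o(1)}$.*

Suppose any method uses the side information to achieve error $O(n^{-1/p})$. Then for every $p_1>p$, that information already contains a $p_1$-stable weight. The proof is in Appendix B.

**Intuition for the lower bound** Take $u$ violating (1). Let the noise carry a slowly changing scale $\sigma$, drawn from a geometric grid with probability proportional to $\sigma^{-p}$. Let the two candidates reveal only the product $y=\sigma u(x)$. Among pairs with a given $y$, the pair $x$ has frequency proportional to $d^D(x)u(x)^p$. The average TD residual of $y$ on these pairs then has the sign of (1). This lets us cancel the Bellman error at every magnitude except the largest. The candidates differ by about $\epsilon$ on a constant fraction of the states, yet they can be told apart only on an event of probability about $\epsilon^p$.

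**Remark 1 (Rewards).** The hard rewards depend on the next state. To avoid this, store the last reward $\bar r\in\{0,1\}$ in the state, pay it one step later, and draw it uniformly under $d^D$ and $\nu$. Rewards are then known and deterministic, the value function is $\bar r+\gamma q^\pi$, and a sample can be simulated from a sample of the original problem. The lower bound therefore carries over. Shrinking the constant $\tau$ in the proof brings the new transition probabilities within any prescribed factor $1\pm\epsilon$ of those of a noisy version.

### 5.3 On the Deadly Triad

**Corollary 6.** *Suppose there is one action and $\varphi$ is constant. For fixed $N\ge2$, the minimax risks are $n^{-1/2+o(1)}$ if and only if $u^\top\operatorname{diag}(d^D)(I-\gamma P^\pi)u\ge0$ for all $u\in\mathbb R^{\mathcal X}$.*

A vector $u$ violating this inequality is exactly a single feature for which expected TD(0) diverges at every step size. Whenever such a feature exists, no algorithm attains the parametric exponent from realizability alone.

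**Baird's counterexample** In the version of [SB18, §11.2], there are seven states and $\gamma=0.99$. The data are uniform over states and take the "solid" action with probability $1/7$. The target policy always takes this action, which leads to state 7. Let $\varphi$ be constant and let $\nu$ be supported on the solid action.

If an admissible weight is $p$-stable, so is the indicator of the solid action (take $u$ to vanish on the other action). For this indicator, (1) reads

$$
\sum_{i=1}^6u_i^{p-1}(u_i-\gamma u_7)+(1-\gamma)u_7^p\ge0.
$$

The left side is minimized at $u_i=\gamma u_7(p-1)/p$, so the condition is $6\gamma^p(p-1)^{p-1}/p^p\le1-\gamma$. This gives $p^*\approx89.9$.

Although $w^\pi_\nu\le49$, every estimator therefore needs $\Omega(\epsilon^{-89})$ samples on noisy versions of this example, even with only two candidates. Estimator (2) needs $\widetilde O(\epsilon^{-90})$. By comparison, $\gamma P^\pi$ is nonexpansive in the corresponding $L^p$ norm only for $p\ge\ln7/\ln(1/\gamma)\approx194$.

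## 6 On the Required Accuracy of the Weights

Suppose the weight class captures the density ratio only up to a factor $K\ge1$:

$$
w^\pi_\nu\le w\le K\,w^\pi_\nu\qquad\text{for some }w\in\operatorname{conv}\mathcal W. \tag{3}
$$

The rate is described by the generalized Kantorovich constant $\Gamma_K$. Define

$$
\Gamma_K(t)=\max_{\alpha\in[0,1]}\frac{1-\alpha+\alpha K^t}{(1-\alpha+\alpha K)^t},\qquad
p_K=\min\{p\ge2:\ \gamma\,\Gamma_K(p')\le1\}.
$$

The minimum exists because $\Gamma_K$ is continuous and $\Gamma_K(1)=1$.

**Theorem 7.** *The minimax exponent under Assumption 1 and (3) is $1/p_K$, in the following sense.*

*(a) For $n\ge3$, with probability at least $1-\delta$,*

$$
\|\widehat q-q^\pi\|_{2,\nu}\le2H\big(33\,C_{\mathcal W}H^3\Lambda\ln^2n/n\big)^{1/p_K}.
$$

*(b) For every $p\in[2,p_K)$ there is an instance satisfying Assumption 2 with $p^*\ge p$. In all its noisy versions, $\nu$ is known exactly and a known constant weight satisfies (3).*

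*(c) $p_K=2$ if and only if $K\le\dfrac{1+\sqrt{1-\gamma}}{1-\sqrt{1-\gamma}}$. For fixed $K>1$ and $A=\dfrac{K\ln K}{K-1}$,*

$$
\lim_{\gamma\to1}(1-\gamma)\,p_K=A-1-\ln A>0.
$$

The proof is in Appendix C. At $\gamma=0.99$ the parametric exponent survives up to $K=11/9$, whereas the usual $L^2$ contraction argument requires $K\le1/\gamma\approx1.01$. At $K=2$ we have $p_K\approx7.8$.

With a constant weight, (3) says that $d^D$ and $d^\pi_\nu$ agree up to a bounded factor. In regression, such a shift changes the sample complexity by a constant. In OPE it changes the sample complexity from $\epsilon^{-2}$ to $\epsilon^{-\Theta(H)}$.

## 7 Discussion and Conclusion

The $L^p$ stability of reweighted TD determines the exponent of off-policy estimation under realizability, for the value function and for the return. An exact density ratio is one stable weight among many.

The characterization has four limits:

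- It identifies the exponent. The constants in the lower bound depend on the instance.
- It concerns independent transitions. Trajectories may carry more information.
- It is a worst case over rewards, classes and persistent noise, with the side information fixed beforehand. It therefore does not conflict with guarantees based on Bellman completeness, on bounded transition densities [XJ21], or on reward-dependent dual solutions [HJ22].
- Estimator (2) enumerates $\mathcal Q$. We do not know whether regression oracles can attain the same exponent.

## References

[AHKJ26] P. Amortila, A. Huang, A. Krishnamurthy, N. Jiang. A unifying view of coverage in linear off-policy evaluation. ICLR, 2026.

[Bai95] L. Baird. Residual algorithms: Reinforcement learning with function approximation. ICML, 1995.

[BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[EMKAL22] Y. Efroni, D. Misra, A. Krishnamurthy, A. Agarwal, J. Langford. Provably filtering exogenous distractors using multistep inverse dynamics. ICLR, 2022.

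[FKSX22] D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022.

[HJ22] A. Huang, N. Jiang. Beyond the return: Off-policy function estimation under user-specified error-measuring distributions. NeurIPS, 2022.

[JRSW24] Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. COLT, 2024.

[JZX+21] R. Jiang, T. Zahavy, Z. Xu, A. White, M. Hessel, C. Blundell, H. van Hasselt. Emphatic algorithms for deep reinforcement learning. ICML, 2021.

[Kol11] J. Z. Kolter. The fixed points of off-policy TD. NeurIPS, 2011.

[LP61] G. Lumer, R. S. Phillips. Dissipative operators in a Banach space. *Pacific J. Math.*, 1961.

[LZA+25] P. Liu, L. Zhao, S. Agarwal, J. Liu, A. Huang, P. Amortila, N. Jiang. Model selection for off-policy evaluation: New algorithms and experimental protocol. NeurIPS, 2025.

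[Mun07] R. Munos. Performance bounds in $L_p$-norm for approximate value iteration. *SIAM J. Control Optim.*, 2007.

[PKBK23] J. Perdomo, A. Krishnamurthy, P. Bartlett, S. Kakade. A complete characterization of linear estimators for offline policy evaluation. *JMLR*, 2023.

[SB18] R. Sutton, A. Barto. *Reinforcement Learning: An Introduction*, 2nd ed. MIT Press, 2018.

[SMW16] R. Sutton, A. R. Mahmood, M. White. An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*, 2016.

[TV97] J. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 1997.

[UHJ20] M. Uehara, J. Huang, N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. ICML, 2020.

[vdLK26a] L. van der Laan, N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.

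[vdLK26b] L. van der Laan, N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.

[vdLSK26] L. van der Laan, V. Syrgkanis, N. Kallus. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.

[XJ21] T. Xie, N. Jiang. Batch value-function approximation with only realizability. ICML, 2021.

[YLL26] H. Yang, H.-D. Lim, D. Lee. Contraction-aligned analysis of soft Bellman residual minimization with weighted $L_p$-norm for Markov decision problem. arXiv:2604.06837.

## A Proofs for Section 4

### A.1 Proof of Lemma 2

Assume $\rho_p(w)<\infty$. Given $u\ge0$, put $v=u^{p_1/p}$. Then

$$
u(x)^{p_1-1}u(x')=\big(v(x)^p\big)^{1-p/p_1}\big(v(x)^{p-1}v(x')\big)^{p/p_1}.
$$

Hölder's inequality for the measure $w(x)d^D(x)P^\pi(x'|x)$ bounds the integral of this expression by $\rho_p(w)^{p/p_1}\mathbb E_{d^D}[wv^p]$. Finally, $v^p=u^{p_1}$. ∎

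### A.2 Proof of Theorem 3

Let $\varepsilon=C_{\mathcal W}\Lambda/n$.

**Step 1: the empirical inequality.** Given $x_1,\dots,x_n$, the residuals $q^\pi(x_i)-r_i-\gamma q^\pi(s_i',\pi)$ are independent and centered. Each lies in an interval of length $H$. By Hoeffding's inequality and $|\mathcal G|\le n|\mathcal Q|^2|\mathcal W|$, with probability at least $1-\delta/2$,

$$
|\widehat L(q^\pi,g)|\le H\sqrt{\Lambda/(2n)}\qquad\text{for all }g\in\mathcal G.
$$

Since $\widehat q$ minimizes (2), it follows that $\widehat L(\widehat q,g)-\widehat L(q^\pi,g)\le H\sqrt{2\Lambda/n}$ for all $g\in\mathcal G$.

For $(q,w,p)\in\mathcal Q\times\mathcal W\times\mathcal P$, put $u=|q-q^\pi|/H\in[0,1]$ and

$$
Y=w(x)u(x)^{p-1}\big(u(x)-\gamma u(s',\pi)\big),\qquad Z=w(x)u(x)^p.
$$

Take $q=\widehat q$ and $g=w\,\psi_p((\widehat q-q^\pi)/H)$. The numerator of $\widehat L(\widehat q,g)-\widehat L(q^\pi,g)$ is at least $H\,\mathbb E_nY$. Also $g^2\le C_{\mathcal W}Z$, because $2p-2\ge p$. Therefore

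$$
\mathbb E_nY\le\sqrt{2\varepsilon\,\mathbb E_nZ}. \tag{4}
$$

This also holds if $\mathbb E_ng^2=0$, since then $\mathbb E_nY=0$.

**Step 2: the population inequality.** We use Bernstein's inequality [BLM13, §2.8]. If $U-\mathbb EU\le b$, then with probability at least $1-e^{-\Lambda}$,

$$
\mathbb E_nU\le\mathbb EU+\sqrt{2\operatorname{Var}(U)\Lambda/n}+b\Lambda/(3n).
$$

We have $|Y|,Z\le C_{\mathcal W}$ and $\mathbb EY^2,\mathbb EZ^2\le C_{\mathcal W}\mathbb EZ$. So with probability at least $1-\delta/2$, for all $(q,w,p)$,

$$
\mathbb EY\le\mathbb E_nY+\sqrt{2\varepsilon\,\mathbb EZ}+\tfrac23\varepsilon,\qquad
\mathbb E_nZ\le\big(\sqrt{\mathbb EZ}+\sqrt{\varepsilon/2}\big)^2.
$$

Combining these with (4) at $q=\widehat q$ gives

$$
\mathbb EY\le2\sqrt{2\varepsilon\,\mathbb EZ}+\tfrac53\varepsilon. \tag{5}
$$

The left side is linear in $w$ and the right side is concave in $w$. Hence (5) extends to all $w\in\operatorname{conv}\mathcal W$.

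**Step 3: stability.** Let $p\in\mathcal P$ and $\gamma\rho_p(w)\le1-\kappa$, so that $\kappa\le1$. By (5) and the AM–GM inequality,

$$
\kappa\,\mathbb EZ\le\mathbb EY\le\tfrac\kappa2\mathbb EZ+\tfrac{4\varepsilon}\kappa+\tfrac53\varepsilon.
$$

Thus $\mathbb EZ\le12\varepsilon/\kappa^2$, and $\mathbb E_\nu[u^p]\le\chi:=12C_\nu(w)\varepsilon/\kappa^2$.

**Step 4: exponents outside $\mathcal P$.** We have $\chi\ge1/n$, because $C_\nu(w)C_{\mathcal W}\ge1$. If $p\le2n$, choose $p_1\in\mathcal P$ with $0\le1/p-1/p_1\le1/(2n)$. Lemma 2 gives $\rho_{p_1}(w)\le\rho_p(w)$, so

$$
\|u\|_{p,\nu}\le\|u\|_{p_1,\nu}\le\chi^{1/p_1}\le n^{1/(2n)}\chi^{1/p}\le2\chi^{1/p}.
$$

If $p>2n$, then $2\chi^{1/p}\ge1$ and the claim is trivial. ∎

### A.3 Proof of Corollary 4

Define $p_1$ by $p/p_1=1-1/\ln n$. By Lemma 2,

$$
\gamma\rho_{p_1}(w)\le\gamma^{1/\ln n}\le1-\frac1{H\ln n}.
$$

Apply Theorem 3 with $p_1$ and $\kappa=1/(H\ln n)$. For $\chi\ge1/n$ we have $\chi^{1/p_1}\le(e\chi)^{1/p}$, and $12e<33$. ∎

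## B Proofs for Section 5

### B.1 Proof of Theorem 5(a)

We first show that noise does not increase $\rho_p(w)$. Given $u(x,z)\ge0$, let $v(x)=(\mathbb E_z\,u(x,z)^p)^{1/p}$ with $z$ uniform. The next noise value $z'$ is also uniform, so Hölder's inequality gives

$$
\mathbb E_{z,z'}[u(x,z)^{p-1}u(x',z')]\le v(x)^{p-1}v(x').
$$

The claim follows by applying the definition of $\rho_p(w)$ to $v$. The coefficient $C_\nu(w)$ is also unchanged by noise.

If $p>p^*$, some admissible $w$ is $p_0$-stable with $p_0<p$. After rescaling, $w$ is a convex combination of block indicators, and $C_\nu(w)<\infty$. Lemma 2 gives $\gamma\rho_p(w)\le\gamma^{1-p_0/p}<1$. Now apply Theorem 3 with $\delta=1/n$. To estimate $J_\nu$, average $\widehat q$ over the draws from $\nu$, which adds at most $H/\sqrt n$ to the expected error. ∎

### B.2 A Convex Alternative

Fix $p\in(2,p^*)$. For a block $B$ and $u\ge0$, put

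$$
F_B(u)=\mathbb E_{d^D}[1_Bu^p],\qquad G_B(u)=\mathbb E_{d^D}[1_Bu^{p-1}P^\pi u].
$$

Call $u$ a *witness* if its support is a union of blocks and $F_B(u)<\gamma G_B(u)$ for each of them. The zero function is a witness.

**Lemma 8.** *Some witness has support $U$ with $\nu(U)>0$.*

*Proof.* As functions of $f=u^p$, the map $F_B$ is linear, and $G_B$ is a nonnegative combination of terms $f(x)^{1-1/p}f(x')^{1/p}$. So $G_B$ is concave and positively homogeneous in $f$, and hence superadditive. If $u_1,u_2$ are witnesses, it follows that $(u_1^p+u_2^p)^{1/p}$ is one too. There is therefore a witness $u$ whose support $U$ contains the support of every witness. Suppose that $\nu(U)=0$, so that $U^c\ne\emptyset$.

First, $P^\pi$ never leaves $U^c$. Otherwise some block $B\subset U^c$ has $\mathbb E_{d^D}[1_BP^\pi u]>0$. For the function $u+t1_B$, we then have $F_B=t^pd^D(B)$ and $G_B\ge t^{p-1}\mathbb E_{d^D}[1_BP^\pi u]$. The inequalities on the blocks of $U$ are preserved. For small $t>0$ this is a witness with larger support, which is impossible.

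Next, fix $p_1\in(p,p^*)$ and put $\gamma_1=\gamma^{p_1/p}<\gamma$. Consider

$$
\Phi(\alpha,f)=\sum_{B\subset U^c}\alpha_B\,(F_B-\gamma_1G_B)(f^{1/p}),
$$

where $\alpha$ is a probability vector on the blocks of $U^c$ and $f$ is a probability vector on $U^c$. This function is continuous, linear in $\alpha$ and convex in $f$. By the minimax theorem, $\min_f\max_\alpha\Phi=\max_\alpha\min_f\Phi$.

Suppose this value is at most $0$. Then some nonzero $v\ge0$ supported in $U^c$ has $F_B(v)\le\gamma_1G_B(v)$ for all $B\subset U^c$. On each block where $v\not\equiv0$, this gives $F_B(v)<\gamma G_B(v)$. Adding a small positive constant to $v$ on those blocks yields a nonzero witness supported in $U^c$, which is impossible.

So the value is positive. For an optimal $\alpha$, the weight $w=\sum_B\alpha_B1_B$ satisfies

$$
\gamma_1\,\mathbb E_{d^D}[wv^{p-1}P^\pi v]<\mathbb E_{d^D}[wv^p]
$$

for every nonzero $v\ge0$ supported in $U^c$. Taking $v=1_B$ shows that $\alpha_B>0$ for every $B\subset U^c$, so $w$ is admissible. Since $P^\pi$ never leaves $U^c$, both sides depend only on the restriction of $v$ to $U^c$. Hence $\rho_p(w)\le1/\gamma_1$, and Lemma 2 gives $\rho_{p_1}(w)\le1/\gamma$. This contradicts $p_1<p^*$. ∎

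### B.3 A Perturbation with Almost No Visible Bellman Error

Take $u$ and $U$ from Lemma 8. The witness inequalities are strict and homogeneous. We may therefore rescale $u$ and round it to powers of some $\beta>1$ close to $1$, with $\beta^p$ rational. We obtain an integer $k\ge0$ and $\eta\in(0,1)$ such that $u$ takes values in $\{1,\beta,\dots,\beta^k\}$ on $U$, vanishes elsewhere, and satisfies

$$
F_B(u)\le(1-\eta)\gamma\,G_B(u)\qquad\text{for all blocks }B\subset U. \tag{6}
$$

These quantities depend only on $\mathcal I$ and $p$, as do all constants $c>0$ below.

Let $T\ge3k+1$ be an integer. The *scale* $\sigma\in\{0,1,\beta,\dots,\beta^T\}$ has the law

$$
\lambda(0)=\tfrac12,\qquad\lambda(\beta^i)=\frac{\beta^{-pi}}{2\sum_{l=0}^T\beta^{-pl}}\ge\tfrac12(1-\beta^{-p})\beta^{-pi}.
$$

At each step, $\sigma$ is kept with probability $1-\eta$ and is otherwise redrawn from $\lambda$. Let $\mathsf P$ be the transition operator of $(x,\sigma)$ under $\pi$.

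The *level* of $(s,\sigma)$ is $y=\sigma\,u(s,\pi(s))$. The *cell* of $(s,a,\sigma)$ is $(\varphi(s),y,a)$. Let $\Pi$ be conditional expectation given the cell, under $d^D\otimes\lambda$. Let $E=\{y>\beta^T\}$. On $E$ we have $\sigma>\beta^{T-k}$, so

$$
\Pr(E)\le\beta^{-p(T-k)}. \tag{7}
$$

Since $\Pi\mathsf P$ is a stochastic matrix, we can define

$$
\Delta=(I-\gamma\Pi\mathsf P)^{-1}1_E,\qquad e=\Delta-\gamma\mathsf P\Delta.
$$

The identity $\Delta=1_E+\gamma\Pi\mathsf P\Delta$ shows that $\Delta$ is a function of the cell. Moreover,

$$
0\le\Delta\le H,\qquad|e|\le H,\qquad\Pi e=1_E. \tag{8}
$$

**Lemma 9.** *Fix $x_0\in U$ with $\nu(x_0)>0$, and let $\sigma_0=\beta^{2k+1}$. Then $\Delta(x_0,\sigma_0)\ge c\beta^{-T}$.*

*Proof.* Let $h=1\{a=\pi(s)\}(y-\beta^k)_+$. By Assumption 2(a), $h$ is a function of the cell. We claim that

$$
h\le\gamma\Pi\mathsf Ph+\beta^{T+k}1_E. \tag{9}
$$

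This is clear on $E$ and wherever $h=0$. Any remaining cell has $a=\pi(s)$ and $y=\beta^i$ with $k<i\le T$, and it lies over a block $B\subset U$. Each $x\in B$ belongs to this cell for exactly one scale, namely $\sigma=y/u(x)\in\{\beta,\dots,\beta^T\}$. Its conditional probability is therefore $d^D(x)u(x)^p/F_B(u)$. Given the cell, and given that the scale is kept, the next level has mean

$$
\sum_{x\in B}\frac{d^D(x)u(x)^p}{F_B(u)}\cdot\frac y{u(x)}\,(P^\pi u)(x)=y\,\frac{G_B(u)}{F_B(u)}\ge\frac y{(1-\eta)\gamma},
$$

by (6). Steps that redraw the scale contribute nonnegatively to $\mathsf Ph$. So on this cell,

$$
\gamma\Pi\mathsf Ph\ge y-(1-\eta)\gamma\beta^k\ge h.
$$

This proves (9).

The matrix $(I-\gamma\Pi\mathsf P)^{-1}$ has nonnegative entries, so (9) gives $\Delta\ge\beta^{-T-k}h$. Consequently,

$$
\Delta\ge\gamma\Pi\mathsf P\Delta\ge\gamma\beta^{-T-k}\,\Pi\mathsf Ph.
$$

It remains to bound $\Pi\mathsf Ph(x_0,\sigma_0)$ from below. By (6), the block of $x_0$ contains a pair $x_1$ with $P^\pi(U|x_1)>0$. On states with a common label, $u(s,\pi(s))$ is either always zero or always in $\{1,\dots,\beta^k\}$. So there is a scale $\sigma_1\in[\beta^{k+1},\beta^{3k+1}]$ for which $(x_1,\sigma_1)$ and $(x_0,\sigma_0)$ share a cell. Since this cell has probability at most $1$,

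$$
\Pi\mathsf Ph(x_0,\sigma_0)\ge d^D(x_1)\,\lambda(\sigma_1)\,(1-\eta)\,P^\pi(U|x_1)\,(\beta^{k+1}-\beta^k)\ge c.\qquad∎
$$

### B.4 Proof of Theorem 5(b)

Let $m=\lfloor\log_2N\rfloor$ for function estimation and $m=1$ for return estimation. We use the following two-point bound. If two laws are within total variation $1/2$ and a real parameter differs between them by $2b$, then any estimator has average absolute error at least $b/2$ over the two.

First let $p\in(2,p^*)$. Choose the least $T\ge3k+1$ with $\beta^{-p(T-k)}\le m/(4n)$. Since $m\le n$, we have $\beta^{-T}\ge c(m/n)^{1/p}$.

**Noise.** Let $z=(j,\omega,\zeta)$ have three independent coordinates:

- The copy index $j\in[m]$ never changes.
- The coordinate $\omega$ is kept with probability $1-\eta$ and is otherwise redrawn uniformly. It determines the scale, in such a way that a uniform $\omega$ gives $\sigma\sim\lambda$. This is possible on a finite set because $\lambda$ is rational.
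- The coordinate $\zeta\in[M]$, with $M=2(3n+1)^2$, is redrawn uniformly at every step.

The resulting matrix $P_{\mathcal Z}$ is doubly stochastic. Call $(j,\varphi(s),y)$ the *tag* of the state $(s,z)$.

**Rewards.** For $x$ in block $B$, let $S_B$ be the event that the next state has label $\ell_B$ and level $0$. Let $b(x,\sigma)=\Pr(S_B\mid x,\sigma)$. The scale is redrawn to $0$ with probability $\eta/2$, so Assumption 2(b) gives $b(x,\sigma)\ge b_0>0$, with $b_0$ independent of $T$. Put $\tau=b_0/(2H)$.

For $\theta\in\{\pm1\}^m$, let the reward be Bernoulli with mean

$$
\frac12+\theta_j\,\tau\,e(x,\sigma)\,\frac{1_{S_B}}{b(x,\sigma)}.
$$

This lies in $[0,1]$ by (8). The expected reward given $(x,z)$ is $\frac12+\theta_j\tau(I-\gamma\mathsf P)\Delta$. Hence the value function is

$$
q_\theta=H/2+\theta_j\tau\Delta\in[0,H].
$$

The class $\mathcal Q=\{q_\theta\}_\theta$ is realizable for every $\theta$ and has at most $N$ members. Its members depend only on the tag and the action.

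**Tags carry little information.** The joint law of the tag, the action and the next tag does not depend on $\theta$. Flip $\theta_j$, and condition on the action and on a tag with copy index $j$. The joint probability of reward $1$ and a given next tag changes only for the next tag $(j,\ell_B,0)$. There it changes in absolute value by $2\tau|\Pi e|=2\tau1_E$, by (8).

By (7), the law of one tuple (tag, action, reward, next tag) therefore changes in total variation by

$$
2\tau\Pr(E)/m\le1/(4n).
$$

**Observations reveal little beyond tags.** Fix $\mathcal O$ and assign tags to its elements with the correct multiplicities. Draw the encoding uniformly among the bijections that preserve tags. As functions on $\mathcal O$, the labels, the policy and the class $\mathcal Q$ then depend on neither $\theta$ nor the encoding.

Let $X_j$ be one further observed pair. It is drawn from $\nu$, conditioned on having latent pair $x_0$, scale $\sigma_0$ and copy index $j$. The transitions, the draws from $\nu$ and $X_j$ involve $3n+1$ states. Their $\zeta$-coordinates are i.i.d. uniform and independent of all tags, actions and rewards. They are distinct with probability at least $3/4$.

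On that event the states are distinct, so their encodings are distinct elements of $\mathcal O$, uniformly distributed subject to their tags. What is observed is then a randomized function of the tags, actions and rewards, and this function does not depend on $\theta$. The tags and actions of $X_j$ and of the draws from $\nu$ have laws that do not depend on $\theta$. Thus flipping $\theta_j$ changes the joint law of the learner's input and $X_j$ by at most

$$
\tfrac14+n\cdot\tfrac1{4n}=\tfrac12
$$

in total variation.

**Function estimation.** For any estimator, taking $\theta$ uniform,

$$
\mathbb E\|\widehat q-q_\theta\|_{2,\nu}\ge\mathbb E\|\widehat q-q_\theta\|_{1,\nu}\ge\nu(x_0)\lambda(\sigma_0)\cdot\frac1m\sum_{j=1}^m\mathbb E|\widehat q(X_j)-q_\theta(X_j)|.
$$

Here $q_\theta(X_j)=H/2+\theta_j\tau\Delta(x_0,\sigma_0)$. By the two-point bound, each term of the sum is at least $\tau\Delta(x_0,\sigma_0)/2$. Lemma 9 now gives a lower bound of $c(m/n)^{1/p}$.

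**Return estimation.** Take $m=1$. Since $\Delta\ge0$, the two returns differ by

$$
2\tau\,\mathbb E_{\nu\otimes\lambda}[\Delta]\ge2\tau\,\nu(x_0)\lambda(\sigma_0)\Delta(x_0,\sigma_0)\ge c\,n^{-1/p}.
$$

The two-point bound applies again. In both problems, the worst-case risk is at least the average over $\theta$ and the encoding.

**The case $p=2$.** Keep only the coordinate $j$, and use Bernoulli rewards with mean $\frac12+\theta_j\epsilon$, where $\epsilon=\sqrt{m/n}/8$. Then $q_\theta=H(\frac12+\theta_j\epsilon)$. Flipping $\theta_j$ gives a KL divergence of at most

$$
\frac nm\cdot\frac{4\epsilon^2}{1/4-\epsilon^2}\le\frac4{15}.
$$

By Pinsker's inequality the total variation is below $1/2$. The two-point bound, applied to each copy, gives risk at least $H\epsilon/2$ in both problems. ∎

### B.5 Proof of Corollary 6

Assumption 2 holds, and the admissible weights are the positive constants. By continuity of (1) in $p$, the set of $p\ge2$ for which $w\equiv1$ is $p$-stable is closed. So $p^*=2$ if and only if this weight is $2$-stable. Replacing $u$ by $|u|$ cannot increase $u^\top\operatorname{diag}(d^D)(I-\gamma P^\pi)u$, so $2$-stability is equivalent to the stated inequality. Now apply Theorem 5. ∎

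## C Proofs for Section 6

### C.1 Proof of Theorem 7(a)

Let $d=d^\pi_\nu$. By (3), we can write $wd^D=\xi d$ with $\xi\in[1,K]^{\mathcal X}$. The equation defining $d$ gives $\nu\le Hd$, so $C_\nu(w)\le H$. It also gives $\gamma\,\mathbb E_d[P^\pi f]\le\mathbb E_d[f]$ for all $f\ge0$. By Hölder's and Jensen's inequalities, for $u\ge0$,

$$
\mathbb E_d[\xi u^{p-1}P^\pi u]\le\mathbb E_d[\xi^{p'}u^p]^{1/p'}\big(\mathbb E_d[u^p]/\gamma\big)^{1/p}.
$$

If $\mathbb E_d[u^p]=0$, both sides vanish. Otherwise normalize $u$ so that $d\,u^p$ is a probability distribution. Under this distribution, replace $\xi$ by a $\{1,K\}$-valued variable with the same mean. By convexity, this can only increase its $p'$-th moment. Hence

$$
\mathbb E_d[\xi^{p'}u^p]\le\Gamma_K(p')\,\mathbb E_d[\xi u^p]^{p'}.
$$

Together these inequalities give $\gamma\rho_p(w)\le(\gamma\Gamma_K(p'))^{1/p'}$. So $w$ is $p_K$-stable, and Corollary 4 applies. ∎

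### C.2 Proof of Theorem 7(b)

Since $p<p_K$, we have $\gamma\Gamma_K(p')>1$. Let $\alpha$ attain $\Gamma_K(p')$, so that $\alpha\in(0,1)$. Put $m_1=1-\alpha+\alpha K$ and $m_2=1-\alpha+\alpha K^{p'}$.

**The instance.** There is one action. The states are the binary strings of length at most $T$, together with an absorbing state $\bot$. A string shorter than $T$ is extended by a Bernoulli($\alpha$) bit, and a string of length $T$ moves to $\bot$. Let $\nu$ be the point mass at the empty string, which we call the root. The label records whether a state is the root. Every transition ends at a non-root state, so Assumption 2 holds. In a noisy version, $\nu$ is uniform on the observations labeled as the root, so it is known.

Let $\xi(x)=K$ if $x$ is a string ending in $1$, and $\xi(x)=1$ otherwise. With $d=d^\pi_\nu$, set $d^D=\xi d/\mathbb E_d[\xi]$. The constant weight $w\equiv\mathbb E_d[\xi]\le K$ has $w/w^\pi_\nu=\xi$, so (3) holds.

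**An unstable direction.** Let $u=0$ at the root and at $\bot$, and let $u=1$ on strings of length one. If $x'$ is a child of $x$ and $1\le|x|<T$, set

$$
u(x')^p=\frac{\xi(x)^{p'}}{\gamma m_2}\,u(x)^p.
$$

The value $u(x)$ does not depend on the last bit of $x$. So on each level $t\in\{1,\dots,T\}$, the last bit is Bernoulli($\alpha$) under the weights $d\,u^p$. By induction, these weights have total mass $(1-\gamma)\gamma$ on every such level. Using $1+p'/p=p'$, we get

$$
\frac{\gamma\,\mathbb E_{d^D}[u^{p-1}P^\pi u]}{\mathbb E_{d^D}[u^p]}
=\frac{T-1}T\cdot\frac{\gamma\,m_2\,(\gamma m_2)^{-1/p}}{m_1}
=\frac{T-1}T\big(\gamma\Gamma_K(p')\big)^{1/p'}.
$$

This exceeds $1$ for large $T$.

Since $u$ vanishes at the root, it violates (1) for every admissible weight that is positive on the non-root block. An admissible weight that vanishes on that block also violates (1): use the function equal to $\gamma/2$ at the root and $1$ elsewhere. So no admissible weight is $p$-stable. By Lemma 2, none is stable for a smaller exponent, and hence $p^*\ge p$. ∎

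### C.3 Proof of Theorem 7(c)

For $t=2$, the maximum defining $\Gamma_K$ is attained at $\alpha=1/(K+1)$ and equals $(K+1)^2/(4K)$. Thus $p_K=2$ if and only if $(K-1)/(K+1)\le\sqrt{1-\gamma}$, which is the stated threshold.

Now fix $K>1$ and write $m_1=1-\alpha+\alpha K\in[1,K]$. A Taylor expansion in $t$, uniform in $\alpha$, gives as $t\downarrow0$

$$
\ln\Gamma_K(1+t)=t\max_{m_1\in[1,K]}\big\{A(1-1/m_1)-\ln m_1\big\}+O(t^2)=t\,(A-1-\ln A)+O(t^2).
$$

The maximum is attained at $m_1=A\in(1,K)$. We have $\Gamma_K(t)>1$ for all $t>1$, so $p_K\to\infty$ as $\gamma\to1$. Once $p_K>2$, continuity gives

$$
\ln\Gamma_K\Big(1+\frac1{p_K-1}\Big)=\ln(1/\gamma).
$$

Substituting the expansion and using $\ln(1/\gamma)\sim1-\gamma$ proves the limit. ∎
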